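# Exact projection onto the capped simplex with step sizes fixed in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection of $\mathbf y\in\mathbb R^D$ onto the capped simplex $\{\mathbf x:\mathbf 1^\top\mathbf x=s,\ \mathbf 0\le\mathbf x\le\mathbf 1\}$ can be approached by the dual gradient iteration

$$\mathbf x\leftarrow\operatorname{clip}(\mathbf y+\gamma\mathbf 1),\qquad \gamma\leftarrow\gamma-\eta_k(\mathbf 1^\top\mathbf x-s).$$

We give a finite sequence of step sizes, independent of $\mathbf y$, with which this iteration reaches the exact solution from every start within distance 1 of an optimal multiplier. For integer $s$, the shortest such sequence has length $\Theta(s(D-s))$. With two equality constraints in place of one, no finite sequence need exist.

## 1 The Problem

Let $1\le s\le D-1$ be an integer (Remark 3.5 treats other values), and consider

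$$\min_{\mathbf x\in\mathbb R^D}\ \tfrac12\|\mathbf x-\mathbf y\|^2\qquad\text{s.t.}\quad \mathbf 1^\top\mathbf x=s,\quad \mathbf 0\le\mathbf x\le\mathbf 1. \tag{1}$$

Write $\mathbf x(\gamma)=\operatorname{clip}(\mathbf y+\gamma\mathbf 1)$, where clip truncates each entry to $[0,1]$, and put

$$f(\gamma)=\mathbf 1^\top\mathbf x(\gamma)-s.$$

By the KKT conditions, $\mathbf x(\gamma)$ solves (1) exactly when $f(\gamma)=0$.

Wang and Lu (2015) find a root by testing all pairs $(a,b)$, where the solution has $a$ zeros and $D-b$ ones. They contrast this finite search with iterative methods, which must run longer to reach a higher accuracy. We ask whether that is so even for the simplest iteration,

$$\gamma_k=\gamma_{k-1}-\eta_k f(\gamma_{k-1}),\qquad k=1,\dots,N, \tag{2}$$

when the step sizes are chosen before $\mathbf y$ is seen.

Call a schedule $(\eta_1,\dots,\eta_N)\in\mathbb R^N$ *exact* if $f(\gamma_N)=0$ for every $\mathbf y$ and every $\gamma_0$ within distance 1 of a root. Let $N(D,s)$ be the least length of an exact schedule. It is not evident that one exists.

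**Theorem.** *For all integers $1\le s\le D-1$,*

$$s(D-s)\ \le\ N(D,s)\ \le\ 224\,s(D-s).$$

*Moreover, an exact schedule contains the step $1/m$ at least as many times as there are pairs $(a,b)$ with $0\le a<D-s<b\le D$ and $b-a=m$.*

These $s(D-s)$ pairs are the ones that occur for solutions with a fractional entry. So a schedule must spend a separate step on each such case of Wang and Lu's search, and a constant number of steps per case is enough. The length is linear in $D$ for the probability simplex ($s=1$) and quadratic for $s=\lfloor D/2\rfloor$.

*Remark 1.1.* Some restriction on the start is necessary, because $|f|\le D$. If $y^*$ is the $s$-th largest entry of $\mathbf y$, then $f(-y^*)<0\le f(1-y^*)$, so $\gamma_0=-y^*$ is admissible. For $\mathbf y\in[-\frac12,\frac12]^D$, as in Wang and Lu's experiments, $\gamma_0=\frac12$ is admissible.

*Remark 1.2.* Iteration (2) is gradient descent on the negated dual function. With $\eta_k=1/D$ it is the algorithm of Dykstra (1983) for the cube and the hyperplane. The known exact methods adapt to the data. They use median search (Brucker, 1984), variable fixing (Michelot, 1986, for the simplex), or safeguarded Newton steps (Cominetti et al., 2014). Ang et al. (2021) also use Newton's method, having found gradient steps too slow. Our result concerns what a non-adaptive iteration can do in exact arithmetic. It does not compete in running time with Brucker's $\mathcal O(D)$ algorithm.

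*Remark 1.3.* On a quadratic, gradient descent terminates if the steps run through the reciprocals of the Hessian eigenvalues. This is classical in the theory of Richardson's iteration (see Young, 1953). That argument fails here, because the slope of $f$ changes during the run.

For general smooth convex functions, the silver schedule of Altschuler and Parrilo (2023) accelerates convergence, and silver rates are essentially optimal among predetermined schedules (Jeong and Hong, 2026; Liu and Ye, 2026). For logistic regression, Musat and Boumal (2026) reach any positive accuracy in a fixed number of large steps. None of these results gives an exact solution. We know of no earlier exact schedule for (1).

## 2 The algorithm

Let $\rho=1+\sqrt2$. The silver schedules, scaled by $1/D$, are

$$S_0=(\,),\qquad S_{j+1}=\Big(S_j,\ \frac{1+\rho^{j-1}}{D},\ S_j\Big).$$

Thus $S_j$ has $2^j-1$ steps. For $m=1,\dots,D$, define the block

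$$B_m=(1/m,\ S_{j(m)}),\qquad j(m)=\min\{j\ge0:\ 1+\rho^j\ge D/m\}.$$

By minimality of $j(m)$, every step of $B_m$ is at most $1/m$. Let $J$ be the least integer with $\rho^J>D^{5/4}$.

> **Algorithm 1.** An exact schedule.
>
> **Input:** $\mathbf y$, and $\gamma_0$ within distance 1 of a root.
>
> Repeat the following pass $\min(s,D-s)+1$ times, using iteration (2):
>
> 1. *Contraction:* run $S_J$ eight times.
> 2. *Upward sweep:* for $m=1,\dots,D$, run $B_m$ twice.
> 3. *Downward sweep:* for $m=D,\dots,1$, run $B_m$ twice.
>
> **Output:** $\mathbf x=\operatorname{clip}(\mathbf y+\gamma\mathbf 1)$.

Since $2<\rho^{4/5}$, the schedule $S_J$ has at most $2D$ steps, and $B_m$ has $2^{j(m)}\le2(D/m)^{4/5}$ steps. The latter bounds sum over $m$ to at most $10D$. A pass therefore has at most $16D+40D=56D$ steps, and the whole schedule has at most

$$56D\,(\min(s,D-s)+1)\le224\,s(D-s).$$

## 3 The proof

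We now show that Algorithm 1 is exact. Replacing $(\mathbf y,s,\gamma)$ by $(\mathbf 1-\mathbf y,D-s,-\gamma)$ preserves (2), so we may assume $s\le D-s$.

The function $f$ is continuous, nondecreasing and piecewise linear, with slopes in $\{0,\dots,D\}$ and range $[-s,D-s]$. Its slope can drop only at the points $1-y_i$, which we call *cap points*. On a flat piece $f$ is an integer, so the slope is at least 1 wherever $0<|f|<1$.

Call $|f(\gamma)|$ the *residual*, and let $d(\gamma)$ be the distance from $\gamma$ to the set of roots. Then

$$d(\gamma)\ge|f(\gamma)|/D\ \text{ always},\qquad d(\gamma)\le|f(\gamma)|\ \text{ if }|f(\gamma)|<1. \tag{3}$$

For each $r\in(0,1)$ there are unique points $p(r)<q(r)$ with $f(p(r))=-r$ and $f(q(r))=r$.

We use one external result (B. Wang et al., 2024, Theorem 5.2). If a convex function $F$ has a $D$-Lipschitz gradient and a minimizer $\gamma^*$, then gradient descent with the steps $S_j$ satisfies $\|\nabla F(\gamma_{\rm end})\|\le D\rho^{-j}\|\gamma_{\rm start}-\gamma^*\|$. Taking $F'=f$ gives

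$$|f(\gamma_{\rm end})|\le D\rho^{-j}\,d(\gamma_{\rm start}). \tag{4}$$

For $j=0$, this is the first inequality in (3).

### Long steps

A *unit of order $j$* is a sequence $(\eta,S_j)$ with $0<\eta\le(1+\rho^j)/D$. Each $B_m$ is a unit. Placing a long step before a silver schedule is an existing device for controlling gradient norms (B. Wang et al., 2024; Grimmer et al., 2024). We need a sharper property that holds on the line.

The schedule $S_{j+1}$ consists of $S_j$ followed by a unit of order $j$. By induction, every suffix of $S_j$ is a concatenation of units of order less than $j$. Hence every suffix of a concatenation of units is again such a concatenation.

**Lemma 3.1.** *Run a concatenation of units. If some step $\eta$ lands between a point $u$ and $u-\eta f(u)$, endpoints included, then the final residual is at most $|f(u)|$. In particular, the final residual is at most the residual of every iterate.*

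*Proof.* The second assertion follows from the first by taking $u$ to be the iterate in question.

First consider the initial step of a single unit $(\eta,S_j)$, and use induction on $j$. By the induction hypothesis, running $S_j$ does not increase the residual. Suppose $f(u)\le0$, the other case being symmetric, and let $\gamma'$ be the landing point.

- If $f(\gamma')\le0$, then $|f(\gamma')|\le|f(u)|$, and $S_j$ preserves this bound.
- Otherwise a root lies between $u$ and $\gamma'$. By (3),
$$d(\gamma')\le\eta|f(u)|-d(u)\le(\eta-1/D)|f(u)|\le\rho^j|f(u)|/D,$$
and (4) gives the bound.

In a general concatenation, the given step begins a unit, and the remaining steps form units, which do not increase the residual. ∎

The next lemma is the reason for running each block twice.

**Lemma 3.2.** *Suppose $(B_m,B_m)$ takes the residual from $r$ to $r'$, where $0<r'\le r<1$. Let $v\le p(r)$ and $u>p(r')$, with $f(u)<0$. Suppose $f$ has slope $m$ on $[p(r),u]$ and slopes at most $m$ on $[v,u]$. Then no iterate of the first block, including its start and end, lies in $[v,u]$. The mirror statement holds to the right of the roots.*

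*Proof.* We have $|f(u)|<r'$. So by Lemma 3.1, no step $\eta$ of either block lands in $[u,u-\eta f(u)]$.

All steps satisfy $\eta\le1/m$, so the map $t\mapsto t-\eta f(t)$ is nondecreasing on $[v,u]$. A step from $t\in[v,u]$ therefore lands in $[t,u-\eta f(u)]$, and hence in $[v,u)$. Thus a run that enters $[v,u]$ stays there.

If it enters during the first block, that block ends at a point $t\in[v,u]$ of residual at most $r$. Then $t\in[p(r),u]$. The next step is $1/m$, and it lands at $t-f(t)/m=u-f(u)/m$, which was excluded. ∎

### One pass

**Lemma 3.3.** *Suppose the two sweeps of a pass take the residual from $r_0<1/D$ to $r_1>0$. Then some cap point has its residual in $I=[r_1/D,\ Dr_0]$.*

*Proof.* Suppose not. Then $f$ is convex on each of the intervals $[p(Dr_0),p(r_1/D)]$ and $[q(r_1/D),q(Dr_0)]$.

For $r\in I$, let $m_-(r)$ be the slope just to the right of $p(r)$, and let $m_+(r)$ be the slope just to the left of $q(r)$. Both lie in $\{1,\dots,D\}$. As $r$ decreases in $I$, $m_-$ can only increase and $m_+$ can only decrease. By Lemma 3.1, the residuals at the ends of the blocks are nonincreasing and lie in $[r_1,r_0]$. Let $\bar r$ be the residual between the two sweeps.

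**(i) Suppose $m_-(\bar r)\le m_+(\bar r)$.** Then $m_-\le m_+$ on $[\bar r,r_0]$. We claim that $m_-\ge m+1$ after the pair $(B_m,B_m)$ of the upward sweep. For $m=D$ this is a contradiction.

Take the first $m$ for which the claim fails, and let that pair take the residual from $r$ to $r'$. Then $m_-=m$ and $m_+\ge m$ on $[r',r]$. Put $v=p(Dr_0)$, and take $u$ slightly to the right of $p(r')$. By convexity, the hypotheses of Lemma 3.2 hold.

The pair therefore cannot start at $p(r)$, so it starts at $q(r)$. Since $q(r)-q(r')\le(r-r')/m$, its first step lands at

$$\gamma'=q(r)-r/m<q(r').$$

Lemma 3.1 gives $|f(\gamma')|\ge r'$, so $\gamma'\le p(r')$. The step has crossed a root, so $|f(\gamma')|\le Dr/m\le Dr_0$. Hence $\gamma'\in[v,u]$, contrary to Lemma 3.2.

**(ii) Suppose $m_-(\bar r)>m_+(\bar r)$.** Then $m_->m_+$ on $[r_1,\bar r]$. We claim that $m_+\le m-1$ after the pair $(B_m,B_m)$ of the downward sweep. For $m=1$ this is a contradiction.

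Take the first failure, again with residuals $r$ and $r'$. Then $m_+=m$ and $m_->m$ on $[r',r]$. The mirror form of Lemma 3.2 applies to $[u,q(r)]$, with $u$ slightly to the left of $q(r')$.

The pair therefore starts at $p(r)$. Its first step lands at $\gamma'=p(r)+r/m>p(r')$, and so $\gamma'\ge q(r')$ by Lemma 3.1. By convexity, the slopes on $[q(r/D),q(r)]$ are at most $m$. On $[p(r),q(r/D)]$ they are at most $D$. Consequently

$$q(r)-p(r)\ \ge\ \frac{r-r/D}{m}+\frac{r+r/D}{D}\ \ge\ \frac rm.$$

Hence $\gamma'\in[u,q(r)]$, contrary to Lemma 3.2. ∎

### Counting the passes

Suppose the final residual is nonzero. Roots are fixed points of (2), so all earlier residuals are nonzero too. Let $r_0^{(i)}$ and $r_1^{(i)}$ be the residuals before and after the sweeps of pass $i$.

Since $D\rho^{-J}<D^{-1/4}$, applying (3) and (4) to the eight copies of $S_J$ gives

$$r_0^{(1)}<D^{-2},\qquad r_0^{(i+1)}<D^{-2}r_1^{(i)}.$$

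The $s+1$ intervals $[r_1^{(i)}/D,\ Dr_0^{(i)}]$ are therefore disjoint subsets of $(0,1)$. By Lemma 3.3, there are $s+1$ distinct cap points at which $|f|<1$. At the largest of them, at least $s+1$ entries of $\mathbf x(\gamma)$ equal 1, so $f\ge1$. This contradiction proves the upper bound. ∎

*Remark 3.4.* Acceleration is what makes this construction optimal. If each step $1/m$ were followed by about $D/m$ steps of size $1/D$, a sweep would have length of order $D\log D$. The silver schedule lowers the exponent of $D/m$ below 1, which removes the logarithm.

*Remark 3.5.* Let $s\in(0,D)$ be real, and let the start be within distance $R\ge1$ of a root. Put $\delta=\operatorname{dist}(s,\mathbb Z)$, or $\delta=1$ if $s$ is an integer. First run the shortest $S_j$ with $D\rho^{-j}R<\delta$, which has $\mathcal O((DR/\delta)^{4/5})$ steps. The proof then applies with residuals in $(0,\delta)$, and $\lfloor\min(s,D-s)\rfloor+1$ passes give the exact solution.

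## 4 The lower bound

For $2\le m\le D$, the number of pairs in the theorem with $b-a=m$ is

$$n_m=\min(m-1,\ s,\ D-s,\ D-m+1),$$

and these numbers sum to $s(D-s)$. Take any real schedule in which $1/m$ occurs exactly $n<n_m$ times. We construct an input on which it fails. The idea is to keep the slope equal to $m$ at every iterate, and to move the root slightly whenever the step $1/m$ is about to find it.

**A function that defeats the schedule.** Consider functions with $j$ *ramps*,

$$g(\gamma)=m\gamma+c+\sum_{i=1}^j\big[(\gamma-\alpha_i)_+-(\gamma-\beta_i)_+\big]. \tag{5}$$

Call a point *regular* if, for every $i$, it lies outside the closed interval between $\alpha_i$ and $\beta_i$. The regular points form an open set on which $g$ has slope $m$.

Run (2) with $g$ in place of $f$ and with $\gamma_0=1$. Put $K_k=\prod_{i>k}(1+m|\eta_i|)$. We claim that for each $k\le N$ there is a function $g$, with one ramp for each occurrence of $1/m$ among the first $k$ steps, such that:

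1. the iterates $\gamma_0,\dots,\gamma_k$ are regular;
2. $g$ has a root $z\ne\gamma_k$, and all points within distance $K_k|\gamma_k-z|$ of $z$ are regular.

For $k=0$, take $g(\gamma)=m\gamma$. Given the claim for $k$, we have

$$\gamma_{k+1}-z=(1-m\eta_{k+1})(\gamma_k-z).$$

If $\eta_{k+1}\ne1/m$, the same $g$ works for $k+1$.

If $\eta_{k+1}=1/m$, choose $t$ strictly between $z$ and $\gamma_k$, different from $\gamma_0,\dots,\gamma_k$. Add to $g$ the continuous function that is linear on $[t,t+\varepsilon]$, equals 0 on the side of $\gamma_k$, and equals $\varepsilon$ on the side of $z$. The sum has the form (5) with one more ramp.

For small $\varepsilon>0$, the iterates up to time $k$ move only slightly and remain regular. The new $\gamma_k$ lies where the function is still $m(\gamma-z)$, so $\gamma_{k+1}=z$ exactly. Near $z$, however, the function is now $m(\gamma-z)+\varepsilon$, with root $z-\varepsilon/m$. Both conditions hold once $\varepsilon$ is small enough, which proves the claim.

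For $k=N$ we obtain a function with $n$ ramps and $g(\gamma_N)=m(\gamma_N-z)\ne0$.

**An input with this function.** Replacing $g(\gamma)$ by $\tau g(\gamma/\tau)$ and $\gamma_0$ by $\tau$ multiplies $c,\alpha_i,\beta_i,z$ and all iterates by $\tau$. We may therefore assume that all of them are as small as we like.

Put $e=\max(0,s-m+1)$, and let $\mathbf y$ consist of:

- the $2n$ entries $-\alpha_i$ and $1-\beta_i$;
- $m-n$ entries equal to $\xi=\big(s-e-n+c+\sum_i\beta_i\big)/(m-n)$;
- $e$ entries equal to $2$;
- $D-m-n-e$ entries equal to $-1$.

The last count equals $\min(D-m,D-s-1)-n$, which is nonnegative. Also, $s-e-n=\min(s,m-1)-n$ lies in $[1,m-n-1]$, so $\xi$ stays bounded away from 0 and 1 as $\tau\to0$. On a neighborhood of 0 containing $z$ and all the iterates, we thus have

$$f(\gamma)=(m-n)(\xi+\gamma)+e-s+\sum_{i=1}^n\big[(\gamma-\alpha_i)_++1+\gamma-\beta_i-(\gamma-\beta_i)_+\big]=g(\gamma).$$

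The schedule fails on this input, from a start arbitrarily close to a root. This completes the proof of the theorem. ∎

## 5 Two equality constraints

For a feasible set $\{\mathbf 0\le\mathbf x\le\mathbf 1,\ A\mathbf x=\mathbf b\}$, the iteration becomes

$$\mathbf x\leftarrow\operatorname{clip}(\mathbf y+A^\top\boldsymbol\gamma),\qquad \boldsymbol\gamma\leftarrow\boldsymbol\gamma-\eta_k(A\mathbf x-\mathbf b).$$

The dual still has finitely many Hessians, all known in advance, so one might expect an exact schedule again. There need not be one.

**Proposition 5.1.** *Let $A\in\mathbb R^{2\times5}$ have columns $\mathbf w_i=(\cos\frac{2\pi i}5,\sin\frac{2\pi i}5)$ for $i=0,\dots,4$, and let $\mathbf y=\mathbf 0$ and $\mathbf b=\mathbf 0$. For every finite real schedule, there are starts arbitrarily close to the optimal multiplier $\mathbf 0$ from which the output is infeasible.*

*Proof.* For $\|\boldsymbol\gamma\|\le1$ we have $A\mathbf x=H(\boldsymbol\gamma)$, where

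$$H(\boldsymbol\gamma)=\sum_i(\mathbf w_i^\top\boldsymbol\gamma)_+\,\mathbf w_i.$$

This vanishes only at $\mathbf 0$, since $\boldsymbol\gamma^\top H(\boldsymbol\gamma)>0$ elsewhere.

It suffices to show that $G_\eta=\mathrm{id}-\eta H$ maps $\mathbb R^2$ onto itself for every $\eta$. Any finite composition of such maps is then onto, so some start has a nonzero final iterate. By positive homogeneity, we can scale that run into an arbitrarily small disc.

The map $G_\eta$ commutes with the symmetries of the pentagon. The five mirror lines cut the plane into ten sectors of $36^\circ$, which the symmetries permute transitively. So we need only show that the image contains one closed sector.

The plane is also covered by the ten cones of half-angle $18^\circ$ about the vectors $\pm\mathbf w_i$. On each cone $H$ is linear, with these eigenvalues:

| Axis of the cone | Along the axis | Perpendicular to the axis |
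|---|---|---|
| $\mathbf w_i$ | $\lambda_1=1+2\cos^272^\circ=\frac{7-\sqrt5}4$ | $\mu_1=2\sin^272^\circ=\frac{5+\sqrt5}4$ |
| $-\mathbf w_i$ | $\lambda_2=2\cos^236^\circ=\frac{3+\sqrt5}4$ | $\mu_2=2\sin^236^\circ=\frac{5-\sqrt5}4$ |

Suppose $\eta\notin\{1/\lambda_1,1/\lambda_2\}$. Then $G_\eta$ vanishes only at $\mathbf 0$, because it multiplies the axial component by a nonzero factor. The unit arc from $\mathbf w_0$ to $-\mathbf w_3$ is mapped to a path that avoids $\mathbf 0$ and joins two different mirror lines. The directions along this path cover a sector.

If $\eta=1/\lambda_1$, take a cone of the second kind. If $\eta=1/\lambda_2$, take one of the first kind. We have

$$\frac{|\lambda_1-\mu_2|}{|\lambda_1-\lambda_2|}=\frac{|\lambda_2-\mu_1|}{|\lambda_2-\lambda_1|}=\sqrt5+2.$$

In both cases the image of that cone is a cone centered on a mirror ray, with half-angle $\arctan\big((\sqrt5+2)\tan18^\circ\big)>36^\circ$. It contains a sector. ∎
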